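# Smooth Monotone Links Preserve the Landscape Threshold of Gaussian Low-Rank Recovery but Can Trap Sparse Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study iterative hard thresholding (IHT) on the nonlinear least-squares loss, for a signal observed in sub-Gaussian noise through a known link with slope in $[a,b]$, $a>0$. Existing analyses multiply the condition number by $(b/a)^2$, for matrices and vectors alike. We show that the two problems behave differently.

Let the link be smooth with decaying curvature, and let the design be Gaussian with condition number $\kappa$. For an $m_1\times m_2$ signal of rank $s^*$ and truncation level $s\ge s^*$, suppose that $\kappa<1+2\sqrt{s/s^*}$, the threshold of the linear model. Then, for every ratio $b/a$, all second-order critical points have error $O(\sigma\sqrt{s(m_1+m_2)/n})$ with high probability once $n\gtrsim s(m_1+m_2)\log^{3/2}n$. The constants depend on the link and the problem parameters, but not on the dimensions. If the noise has a density, IHT converges to such a point for almost every small step size and almost every initial point. The threshold is sharp for every such link, and the landscape result fails for Rademacher designs.

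For sparse vectors the convergence result fails even under isotropic Gaussian designs. We construct instances with $s$ as large as a constant times $(b/a)^4s^*$ on which every constant step size fails from an open set of initial points.

## 1 Introduction

Consider $n$ independent observations

$$Y_i=f(\langle X_i,\Theta^*\rangle)+\epsilon_i,\tag{1.1}$$

where $f$ is known and $0<a\le f'\le b$. The signal $\Theta^*$ is an $m_1\times m_2$ matrix of rank at most $s^*$, or a vector in $\mathbb R^d$ with at most $s^*$ nonzero entries. Zhang, Yang and Wang (2018) estimate it by running IHT with truncation level $s$ on

$$\ell(\Theta)=\frac1{2n}\sum_{i=1}^n\big[Y_i-f(\langle X_i,\Theta\rangle)\big]^2.\tag{1.2}$$

Their analysis uses the mean value theorem to view the link as a reweighting of the design, with weights in $[a^2,b^2]$. It needs a contraction factor below $4/7$, which their estimates give only when $b^2/a^2<11/3$. Their matrix proof also applies the restricted isometry property (RIP) directly to the reweighted sum, in their display (B.19), as if the weights left the design isotropic. The RIP does not imply this, but the step raises a natural question.

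*Does the reweighting produced by a link really worsen the conditions for recovery, and is the answer the same for matrices and vectors?*

### 1.1 Main Contributions

We answer this question for Gaussian designs and for smooth links whose second derivative decays like $1/|u|$.

- **Matrices.** With $n\gtrsim s(m_1+m_2)\log^{3/2}n$ samples, there are no spurious local minima under exactly the condition on the design needed for $f(u)=u$ (Theorem 3.3). For an isotropic design, $s=s^*$ suffices whatever $b/a$ is. If the noise has a density, IHT converges to an accurate solution for almost every small step size and initial point (Theorem 3.4).
- **Sharpness.** No such link improves the threshold. With Rademacher designs, spurious minima occur for suitable links with $b/a$ arbitrarily close to one (Theorem 3.5).
- **Vectors.** Under an isotropic Gaussian design, with $s^2\log^2d\lesssim n\le d$, a suitable link traps IHT on supports containing no true variable (Theorem 3.6). In the worst case, $s/s^*$ must be of order $(b/a)^4$ (Corollary 3.7).

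The main observation is that a Gaussian design is reweighted by a single scalar in all directions uncorrelated with the iterate and the signal. At a critical point, the direction that tests for a saddle can be chosen almost of this kind, and the scalar then cancels.

### 1.2 Related Work

Yang et al. (2016) study (1.1) with an $\ell_1$ penalty. For IHT on general losses, Jain et al. (2014), Shen and Li (2018) and Liu and Barber (2020) require $s/s^*$ to grow quadratically in the condition number, which here gives $(\kappa b^2/a^2)^2$. Chen and Maleki (2026) analyze sparse IHT for nonlinear observations when the gradient step approximates the estimation error.

The closest landscape results concern restricted strongly convex and smooth losses. Ha et al. (2020) exclude spurious minima when the condition number is below 2. R. Zhang (2021) obtains the threshold $1+2\sqrt{s/s^*}$ for positive semidefinite matrix sensing. McRae and Zhang (2026) establish the sharp threshold for rectangular matrices and more general convex losses. T. Zhang (2024, revised version) gives another proof and studies projected gradient descent. These results bound the condition number of the *loss*, and (1.2) need not be convex even on rank-one matrices. We bound only the condition number of the *design*.

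Several of our tools are borrowed. Our test direction modifies that of Ha et al. Our last deterministic step is a perturbed form of the known linear threshold, and Theorem 3.5(i) adapts the linear counterexamples in these papers. The effect of a link on a Gaussian gradient goes back to Brillinger (1982); see also Plan and Vershynin (2016). Mei et al. (2018) transfer landscapes from the population to the sample, and Bruna et al. (2023) study non-Gaussian single-index landscapes. Our saddle-avoidance argument follows the scheme of Lee et al. (2016), with generic step sizes as in Crăciun and Ghoshdastidar (2024).

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma_j(\cdot)$ for singular values, and $m=m_1+m_2$. The set $\mathcal K_r$ consists of the matrices of rank at most $r$, or the $r$-sparse vectors, and $\mathcal M_r$ is the manifold of matrices of rank exactly $r$. Let $\|A\|_{(r)}=\sup\{\langle A,V\rangle:V\in\mathcal K_r,\ \|V\|\le1\}$. Finally, $\bar\ell=\mathbb E\ell$, $\Xi=\ell-\bar\ell$, $\Delta=\Theta-\Theta^*$ and $Z\sim N(0,1)$.

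## 2 The IHT Algorithm

Let $\mathrm{Trunc}(\cdot,s)$ keep the $s$ largest singular values, or the $s$ entries largest in magnitude, with ties broken arbitrarily. IHT with step size $\eta$ is

$$\Theta^{(t+1)}=\Phi_\eta(\Theta^{(t)}):=\mathrm{Trunc}\big(\Theta^{(t)}-\eta\nabla\ell(\Theta^{(t)}),s\big).\tag{2.1}$$

The tangent space $T$ at $\Theta\in\mathcal M_s$ contains $\Theta$ and lies in $\mathcal K_{2s}$. The point $\Theta$ is *critical* if $G=\nabla\ell(\Theta)$ is orthogonal to $T$, that is, $\Theta^\top G=0$ and $G\Theta^\top=0$. The Riemannian Hessian there is $H+W$, where for $V\in T$

$$H[V,V]=\nabla^2\ell(\Theta)[V,V],\qquad W[V,V]=2\langle G,V\Theta^\dagger V\rangle,\qquad \|W\|_{\rm op}\le\frac{\|G\|_{\rm op}}{\sigma_s(\Theta)}\tag{2.2}$$

(Vandereycken, 2013). We call a matrix $\Theta\in\mathcal K_s$ *second-order critical* if $\nabla\ell(\Theta)=0$, or if it is critical on $\mathcal M_s$ with $H+W\succeq0$. Every local minimizer on $\mathcal K_s$ qualifies, since at rank below $s$ all rank-one perturbations are feasible.

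## 3 Theoretical Results

**Assumption 3.1.** The link is $C^3$ with $f(0)=0$, and for all $u$,
$$0<a\le f'(u)\le b,\qquad(1+|u|)|f''(u)|\le L,\qquad|f'''(u)|\le L.$$

An example, for any $a<b$ and $\lambda>0$, is the smoothed leaky ReLU

$$f(u)=au+(b-a)\lambda^{-1}\log\frac{1+e^{\lambda u}}2.\tag{3.1}$$

For large $\lambda$, an isotropic Gaussian design and $\|\Theta^*\|=1$, the Hessian of $\bar\ell$ at zero is negative on the orthogonal complement of $\Theta^*$.

**Assumption 3.2.** The $X_i$ are i.i.d. $N(0,\Sigma)$ with $I\preceq\Sigma\preceq\kappa I$. The $\epsilon_i$ are i.i.d., centered, sub-Gaussian with variance proxy $\sigma^2\ge0$, and independent of the design. We have $\Theta^*\in\mathcal K_{s^*}$, $\|\Theta^*\|\le\rho_*$ and $1\le s^*\le s$. For matrices, $s<\min(m_1,m_2)$.

### 3.1 Low-Rank Matrix Recovery

Define the margin
$$\chi=\min\big\{1,\ \sqrt{s/s^*}-(\kappa-1)/2\big\},$$
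which is positive exactly when $\kappa<1+2\sqrt{s/s^*}$.

**Theorem 3.3.** Suppose that Assumptions 3.1 and 3.2 hold and $\chi>0$. There is a constant $C$, depending only on $(a,b,L,\sigma,\rho_*,\kappa,\chi)$, with the following property. If $n\ge Csm\log^{3/2}n$, then with probability at least $1-C/n-e^{-m}$ every second-order critical point satisfies

$$\|\Theta-\Theta^*\|\le C_0\,\frac{\kappa^{3/2}b}{\chi a^2}\,\sigma\sqrt{\frac{sm}n},\tag{3.2}$$

where $C_0$ is an absolute constant.

For $s\asymp s^*$, this has the order of the minimax rate in the linear model (Candès and Plan, 2011). For $\sigma=0$ it gives exact recovery. No condition is placed on the singular values of $\Theta^*$ beyond the norm bound.

**Theorem 3.4.** In the setting of Theorem 3.3, suppose also that the noise has a Lebesgue density. There is $\eta_0>0$, depending only on the same parameters, such that the following holds with the same probability. For almost every $\eta\in(0,\eta_0)$ and almost every $\Theta^{(0)}\in\mathcal M_s$, the iterates (2.1) converge to a local minimizer satisfying (3.2). The convergence is eventually linear.

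Both the threshold and the Gaussian assumption matter.

**Theorem 3.5.** Fix $s^*\le s$ and $m_1,m_2\ge s+s^*$, and let the noise be as in Assumption 3.2.

(i) For every link satisfying Assumption 3.1 and every $\kappa>1+2\sqrt{s/s^*}$, there are $\Sigma$ with $I\preceq\Sigma\preceq\kappa I$ and $\Theta^*$ of rank $s^*$ such that property (S) below holds for the design $N(0,\Sigma)$.

(ii) For every $0<a<b$, there are a link satisfying Assumption 3.1 for some $L$, and $\Theta^*$ of rank $s^*$, such that (S) holds for the design with i.i.d. Rademacher entries.

(S) With probability tending to one as $n\to\infty$, the loss has a local minimizer on $\mathcal K_s$ with $\|\Theta-\Theta^*\|\ge\|\Theta^*\|$.

In (ii) the RIP constant tends to zero. Hence no RIP condition can replace Gaussianity in Theorem 3.3.

### 3.2 Sparse Vector Recovery

Now let $\Sigma=I$, and let $\Theta^*$ have $s^*$ nonzero entries, each of magnitude $1/\sqrt{s^*}$. Consider links for which

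$$\mathbb Ef(t_0Z)^2<2\,\mathbb Ef(t_0Z)\cdot\mathbb Ef(Z)\quad\text{for some }t_0>0.\tag{3.3}$$

For the leaky ReLU with slopes $a<b$, the two sides are $t_0^2(a^2+b^2)/2$ and $t_0(b-a)^2/\pi$, so (3.3) holds for small $t_0$. It therefore holds for (3.1) when $\lambda$ is large.

**Theorem 3.6.** In this setting, suppose that Assumptions 3.1 and 3.2 and condition (3.3) hold. There are $c,C>0$, depending only on $f$ and an upper bound on $\sigma$, with the following property. If $Cs^2\log^2d\le n\le d$, then with probability at least $1-C/n$ there is a nonempty relatively open set $\mathcal U\subset\mathcal K_s$ such that, for every $\eta\le c\sqrt{s^*/s}$ and $\Theta^{(0)}\in\mathcal U$, every iterate has support disjoint from that of $\Theta^*$.

**Corollary 3.7.** Keep this design and signal, and let $\sigma\le1$. There are absolute constants $c,C>0$ with the following property. If $R\ge2$, $s^*\le s\le cR^4s^*$ and $Cs^2\log^2d\le n\le d$, then some link satisfying Assumption 3.1 with $(a,b,L)=(1,R,CR)$ has this behavior with probability at least $1-C/n$: for every $\eta>0$, there is a nonempty relatively open set of initial points in $\mathcal K_s$ from which $\|\Theta^{(t)}-\Theta^*\|\ge1$ for all $t$.

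**Remark 3.8.** The exponent 4 is optimal in the noiseless case. Suppose the design has restricted eigenvalues of order $2s+s^*$ in $[1/2,2]$. The mean value argument of Zhang et al. (2018) with $\eta=1/(2b^2)$ contracts the error by $1-a^2/(4b^2)$. Truncation expands it by at most $1+\sqrt{s^*/s}$ (Shen and Li, 2018, Theorem 1). Thus $s\ge16(b/a)^4s^*$ suffices. The link in Corollary 3.7 is steep only far from the signal, so the lower bound concerns guarantees for arbitrary initialization.

**Remark 3.9.** Under (3.3), a model built from irrelevant features can lower the loss by fitting the mean of $Y$. For $\Sigma=I$, this creates population critical points orthogonal to $\Theta^*$ in both problems. A matrix can rotate its singular vectors toward the signal, so these points are saddles. A sparse vector with $s$ nonzero entries has no such local move.

## 4 Conclusion

Under Gaussian designs, a smooth monotone link changes the constants in low-rank recovery but not its landscape threshold, whereas it can force sparse IHT to use a much larger truncation level. We have not bounded the number of iterations before the linear phase in Theorem 3.4. Nor do we know whether the logarithmic factor in the sample size is needed.

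## A Auxiliary Results for Gaussian Designs

Assumptions 3.1 and 3.2 are in force in this appendix. Constants $c,C$ may change from line to line. Write $u=\langle X,\Theta\rangle$, $u^*=\langle X,\Theta^*\rangle$ and $\|V\|_\Sigma^2=\langle V,\Sigma V\rangle$. The Hessian is

$$\nabla^2\ell(\Theta)[V,V']=\frac1n\sum_iw(u_i,Y_i)\langle X_i,V\rangle\langle X_i,V'\rangle,\qquad w(u,y)=f'(u)^2+f''(u)[f(u)-y].$$

By Assumption 3.1, $|w|\le b^2+Lb+L|y|$ and $|\partial_uw|\le C(1+|u|+|y|)$.

**Lemma A.1.** Let $\alpha=\mathbb Ew(u,Y)$ and $\beta=\mathbb Ef'(u)f'(u^*)\in[a^2,b^2]$. Then

$$\nabla\bar\ell(\Theta)=\Sigma(\alpha\Theta-\beta\Theta^*),\qquad\langle\nabla\bar\ell(\Theta),\Delta\rangle\ge a^2\|\Delta\|^2.\tag{A.1}$$

Moreover, if $\langle V,\Sigma\Theta\rangle=0$, then

$$\nabla^2\bar\ell(\Theta)[V,V]=\alpha\|V\|_\Sigma^2-\mathbb E[f''(u)f''(u^*)]\,\langle V,\Sigma\Theta^*\rangle^2.\tag{A.2}$$

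*Proof.* We have $\nabla\bar\ell=\mathbb E\{[f(u)-f(u^*)]f'(u)X\}$. Gaussian integration by parts gives the identity in (A.1). The inequality follows from $[f(u)-f(u^*)]f'(u)(u-u^*)\ge a^2(u-u^*)^2$.

For (A.2), let $z=\langle X,V\rangle$, which is uncorrelated with $u$. Put $\varphi(u,u^*)=w(u,f(u^*))$. Two integrations by parts give
$$\mathbb E[\varphi z^2]=\mathrm{Var}(z)\,\mathbb E\varphi+\mathrm{Cov}(z,u^*)^2\,\mathbb E\,\partial_{u^*}^2\varphi,$$
and $\partial_{u^*}^2\varphi=-f''(u)f''(u^*)$. □

For matrices, assume $m\le n$ and set $k=sm\log n$. For vectors, assume $n\le d$ and set $k=s\log d$.

**Lemma A.2.** Fix $\rho,K\ge1$. Let $\omega$ satisfy $|\omega(u,y)|\le K(1+|y|)$ and $|\partial_u\omega|\le K(1+|u|+|y|)$, and set
$$Q(\Theta,V,V')=\frac1n\sum_i\omega(u_i,Y_i)\langle X_i,V\rangle\langle X_i,V'\rangle.$$
With probability at least $1-C/n$,
$$|Q-\mathbb EQ|\le\delta:=C\big(\sqrt{k/n}+k\sqrt{\log n}/n\big)$$
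for all $\Theta,V,V'\in\mathcal K_{2s}$ with $\|\Theta\|\le\rho$ and $\|V\|,\|V'\|\le1$.

*Proof.* Since $Y$ is sub-Gaussian, $\mathbb P(|Y|>C_1\sqrt{\log n})\le n^{-2}$ for some $C_1$. Set $\omega$ to zero for $|y|>C_1\sqrt{\log n}$. This changes $Q$ with probability at most $1/n$, and changes $\mathbb EQ$ by at most $C/n$.

For $p\ge2$, each resulting summand $\zeta$ satisfies
$$\mathbb E|\zeta|^p\le(C\sqrt{\log n})^{p-2}\,\mathbb E\big[\omega^2|\langle X,V\rangle\langle X,V'\rangle|^p\big]\le p!\,C^p(\sqrt{\log n})^{p-2}.$$
Bernstein's inequality bounds the deviation at a fixed triple by $C(\sqrt{x/n}+x\sqrt{\log n}/n)$, with probability at least $1-2e^{-x}$.

Let $N$ be the ambient dimension. The set of triples has an $(nN)^{-2}$-net of size $e^{Ck}$; for matrices this follows from Candès and Plan (2011, Lemma 3.1). Take a union bound over the net, with $x$ a large multiple of $k$.

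Each summand is Lipschitz in the triple with constant $C(1+|Y_i|)(1+\|X_i\|)^4$, whose mean is at most $CN^2$. By Markov's inequality, the discretization error is at most $C/n$ with probability at least $1-1/n$. □

**Lemma A.3.** Fix a constant $\rho\ge\max\{1,\rho_*,\sqrt2\,ba^{-2}(\mathbb EY^2+a^2)^{1/2}\}$. Assume the sample size condition of Theorem 3.3 or of Theorem 3.6. There are a constant $\Lambda$ and an event $\mathcal E$, with the probability stated in that theorem, on which the following hold for all $V,V'\in\mathcal K_{2s}$.

(a) $\frac12\|V\|^2\le\frac1n\sum_i\langle X_i,V\rangle^2\le2\kappa\|V\|^2$, and $|\Xi(0)|\le a^2/8$.

(b) $|\nabla^2\ell(\Theta)[V,V']|\le\Lambda\|V\|\|V'\|$ for every $\Theta$.

(c) $|\nabla^2\Xi(\Theta)[V,V']|\le\delta\|V\|\|V'\|$ for $\Theta\in\mathcal K_{2s}$ with $\|\Theta\|\le\rho$.

(d) $\xi:=\|\nabla\ell(\Theta^*)\|_{(2s)}$ is at most $C_0\sigma b\sqrt{\kappa sm/n}$ for matrices, and at most $C\sqrt{k/n}$ for vectors.

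(e) $\|\nabla\Xi(\Theta)\|_{(2s)}\le\xi+\delta\|\Delta\|$ for $\Theta\in\mathcal K_s$ with $\|\Theta\|\le\rho$.

(f) If $\Theta\in\mathcal K_s$ and $\langle\nabla\ell(\Theta),\Theta\rangle=0$, then $\|\Theta\|\le\rho$.

Increasing the constant in the sample size condition makes $\delta$ and $\xi$ as small as desired.

*Proof.* Apply Lemma A.2 with $\omega=1$, $\omega=b^2+Lb+L|y|$ and $\omega=w$. This gives the first part of (a), then (b) by Cauchy–Schwarz, and (c). The bound on $\Xi(0)$ is Chebyshev's inequality.

Condition on a design satisfying the first part of (a). For unit $V\in\mathcal K_{2s}$, the variable $\langle\nabla\ell(\Theta^*),V\rangle$ is sub-Gaussian with proxy $2\kappa\sigma^2b^2/n$. For matrices, a union bound over $1/4$-nets of the two unit spheres bounds $\|\nabla\ell(\Theta^*)\|_{\rm op}$. For vectors, a union bound over coordinates bounds $\|\nabla\ell(\Theta^*)\|_\infty$. Multiplying by $\sqrt{2s}$ gives (d).

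Since $\nabla\bar\ell(\Theta^*)=0$, integrating (c) from $\Theta^*$ to $\Theta$ gives (e).

In (f), the hypothesis reads $\sum f(u_i)f'(u_i)u_i=\sum Y_if'(u_i)u_i$. Hence $a^2(\sum u_i^2)^{1/2}\le b(\sum Y_i^2)^{1/2}$, and (a) finishes the proof. □

On $\mathcal E$, compare the projection in (2.1) with the feasible point $\Theta\in\mathcal K_s$ and use (b). This gives

$$\ell(\Phi_\eta(\Theta))\le\ell(\Theta)-\tfrac12(\eta^{-1}-\Lambda)\|\Phi_\eta(\Theta)-\Theta\|^2.\tag{A.3}$$

The sublevel sets of $\ell$ in $\mathcal K_s$ are compact, by (a) and $|f(u)|\ge a|u|$.

## B Proof of the Main Results

### B.1 Proof of Theorem 3.3

*Proof.* Work on $\mathcal E$, and let $\Theta$ be second-order critical. By Lemma A.3(f), $\|\Theta\|\le\rho$. Put
$$G=\nabla\ell(\Theta),\qquad E=\nabla\Xi(\Theta),\qquad\varepsilon=\xi+\delta\|\Delta\|,\qquad\gamma=\delta+L^2\varepsilon^2/a^4.$$
Then $\|E\|_{(2s)}\le\varepsilon\le\xi+2\rho\delta$. We take the sample size constant so large that

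$$\delta+\kappa\gamma\le\chi a^2/(4\kappa).\tag{B.1}$$

If $G=0$, then (A.1) gives $a^2\|\Delta\|\le\varepsilon$, so $\|\Delta\|\le2\xi/a^2$. Assume from now on that $G\neq0$. Then $\Theta\in\mathcal M_s$ and $G\perp T$.

**Step 1: the link acts as a scalar.** Let $V\in T$ satisfy $\langle V,\Sigma\Theta\rangle=0$. By criticality and (A.1),
$$0=\langle G,V\rangle=-\beta\langle V,\Sigma\Theta^*\rangle+\langle E,V\rangle.$$
Thus $|\langle V,\Sigma\Theta^*\rangle|\le\varepsilon\|V\|/a^2$. Now (A.2) and Lemma A.3(c) yield

$$H[V,V]\le(\alpha+\gamma)\|V\|_\Sigma^2.\tag{B.2}$$

**Step 2: the second-order condition.** Let $(p_0,q_0)$ be the singular vectors of $\Theta$ for $\sigma_s(\Theta)$. Choose unit vectors $p,q$ with $p^\top Gq=-\|G\|_{\rm op}$. They are orthogonal to the column and row spaces of $\Theta$, respectively. Set
$$V_0=\frac{pq_0^\top+p_0q^\top}{\sqrt2},\qquad V=V_0-\frac{\langle V_0,\Sigma\Theta\rangle}{\|\Theta\|_\Sigma^2}\,\Theta.$$
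Then $V\in T$, $\langle V,\Sigma\Theta\rangle=0$, and $\|V\|_\Sigma^2\le\|V_0\|_\Sigma^2\le\kappa$.

The multiple of $\Theta$ does not affect $W$, because $\Theta^\top G=0$ and $G\Theta^\top=0$. Therefore $W[V,V]=-\|G\|_{\rm op}/\sigma_s(\Theta)$. Combining $H+W\succeq0$ with (B.2), we obtain $\alpha+\gamma>0$ and

$$\|G\|_{\rm op}\le\kappa(\alpha+\gamma)\,\sigma_s(\Theta).\tag{B.3}$$

**Step 3: reduction to a linear problem.** Define
$$A=(\alpha+\gamma)\Theta,\qquad B=(\beta+\gamma)\Theta^*,\qquad D=A-B,$$
so that $\Sigma D=\nabla\bar\ell(\Theta)+\gamma\Sigma\Delta$.

Let $\mathcal F\subset\mathcal K_{2s}$ be the space of matrices whose columns lie in $\mathrm{col}\,\Theta+\mathrm{col}\,\Theta^*$ and whose rows lie in $\mathrm{row}\,\Theta+\mathrm{row}\,\Theta^*$. Write $G_{\mathcal F}$ for the projection of $G$ onto $\mathcal F$, and $\Sigma_{\mathcal F}$ for the compression of $\Sigma$. Then

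$$G_{\mathcal F}=\Sigma_{\mathcal F}D+E',\qquad\|E'\|\le\xi+(\delta+\kappa\gamma)\|\Delta\|.\tag{B.4}$$

Let $c_\pm=(\kappa\pm1)/(2\kappa)$. The spectrum of $\Sigma_{\mathcal F}^{-1}$ lies in $[c_+-c_-,\,c_++c_-]=[1/\kappa,1]$, so

$$\|D-c_+G_{\mathcal F}\|\le c_-\|G_{\mathcal F}\|+\|E'\|.\tag{B.5}$$

We next bound the left side from below. Let $g_1\ge g_2\ge\cdots$ be the singular values of $G_{\mathcal F}$. The row and column spaces of $G_{\mathcal F}$ are orthogonal to those of $A$. Hence the nonzero singular values of $A-c_+G_{\mathcal F}$ are the nonzero $c_+g_j$ together with the $s$ singular values of $A$. By (B.3), the latter are at least $g_1/\kappa$.

Suppose that $r$ of the largest $s^*$ values in this list come from $G_{\mathcal F}$. Since $\mathrm{rank}\,B\le s^*$, the Eckart–Young theorem gives
$$\|D-c_+G_{\mathcal F}\|^2\ge(s-s^*+r)\frac{g_1^2}{\kappa^2}+c_+^2\sum_{j>r}g_j^2\ge\min\Big\{\frac s{s^*\kappa^2},\,c_+^2\Big\}\|G_{\mathcal F}\|^2.$$
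The last step uses $s-s^*+r\ge rs/s^*$. The square root of the minimum equals $c_-+\chi/\kappa$. Comparison with (B.5) shows that $\|G_{\mathcal F}\|\le(\kappa/\chi)\|E'\|$.

Finally, $\Delta\in\mathcal F$, and (A.1) gives $\langle\Sigma_{\mathcal F}D,\Delta\rangle\ge a^2\|\Delta\|^2$. Using (B.4) and (B.1),
$$a^2\|\Delta\|\le\|\Sigma_{\mathcal F}D\|\le\frac{2\kappa}\chi\|E'\|\le\frac{2\kappa}\chi\,\xi+\frac{a^2}2\|\Delta\|.$$
Thus $\|\Delta\|\le4\kappa\xi/(\chi a^2)$, and Lemma A.3(d) gives (3.2). □

### B.2 Proof of Theorem 3.4

*Proof.* Take $\eta_0=1/\Lambda$. We first establish two genericity statements.

**Lemma B.1.** Almost surely on $\mathcal E$, the gradient does not vanish on $\mathcal K_{s-1}$, and all critical points on $\mathcal M_s$ are nondegenerate. In particular, there are countably many of them.

*Proof.* Fix a design satisfying the first part of Lemma A.3(a). For any subspace of $\mathcal K_{2s}$ and any $\Theta$, the affine map sending $\epsilon\in\mathbb R^n$ to the projection of $\nabla\ell(\Theta)$ onto that subspace is surjective. Indeed, a vector $V$ in the subspace that is orthogonal to the range of the linear part has $f'(u_i)\langle X_i,V\rangle=0$ for all $i$, so $V=0$.

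Consequently, the pairs $(\Theta,\epsilon)$ with $\Theta$ critical on $\mathcal M_s$ form an $n$-dimensional $C^1$ manifold. By Sard's theorem, almost every $\epsilon$ is a regular value of its projection to $\mathbb R^n$. For such $\epsilon$, every critical point is nondegenerate.

For $j<s$, cover $\mathcal M_j$ by countably many charts, on each of which some fixed rank-one matrix $V_1$ is never tangent. The span of $V_1$ and the tangent space lies in $\mathcal K_{2s}$. The pairs $(\Theta,\epsilon)$ for which $\nabla\ell(\Theta)$ is orthogonal to this span form an $(n-1)$-dimensional manifold. Its projection to $\mathbb R^n$ is null. □

**Lemma B.2.** Almost surely, for almost every $\eta>0$, the map $\Phi_\eta$ is a local $C^1$ diffeomorphism into $\mathcal M_s$ on an open subset of $\mathcal M_s$ of full measure.

*Proof.* Let $\mathcal T=\{M:\sigma_s(M)=\sigma_{s+1}(M)\}$. Off this closed set, truncation is real-analytic with values in $\mathcal M_s$. The set $\mathcal T$ is semialgebraic of codimension at least two. Indeed, a repeated positive singular value has codimension two, and rank below $s$ has codimension $(m_1-s+1)(m_2-s+1)\ge4$.

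Fix $\Theta\in\mathcal M_s$. We claim that
$$\nabla\ell(\Theta)=\frac1n\sum_ic_iX_i,\qquad c_i=[f(u_i)-Y_i]f'(u_i),$$
has a density. Let $P$ be the orthogonal projection onto $\mathrm{span}\{\Theta,\Theta^*\}$. Given the $PX_i$, which almost surely span the range of $P$, the vector $(c_i)$ has a density. Hence $P\nabla\ell(\Theta)$ has one. Given also the noise, $(I-P)\nabla\ell(\Theta)$ is a nondegenerate Gaussian on the orthogonal complement, since $(c_i)\ne0$. This proves the claim.

The set $\{(\Theta-M)/\eta:M\in\mathcal T,\ \eta>0\}$ has codimension at least one. So, almost surely, the ray $\{\Theta-\eta\nabla\ell(\Theta):\eta\ge0\}$ misses $\mathcal T$. In that case
$$D\Phi_\eta(\Theta)=D\,\mathrm{Trunc}\big(\Theta-\eta\nabla\ell(\Theta)\big)\circ\big(I-\eta\nabla^2\ell(\Theta)\big)\big|_T$$
is analytic in $\eta\in[0,\infty)$. Its Gram determinant equals one at $\eta=0$, so it vanishes for only countably many $\eta$. Fubini's theorem and the inverse function theorem complete the argument. □

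Fix data in $\mathcal E$ for which both lemmas hold. Fix $\eta<\eta_0$ as in Lemma B.2, excluding also the countably many values for which $\eta\|\nabla\ell\|_{\rm op}=\sigma_s(\Theta)$ at some critical point $\Theta$.

By (A.3), the iterates are bounded and their increments tend to zero. Their limit set is therefore compact and connected. Each of its points is a best approximation in $\mathcal K_s$ of its own gradient step. By Lemma B.1, such a point is a critical point on $\mathcal M_s$. A countable connected set is a singleton, so the iterates converge to some $\widehat\Theta$. At this point $\eta\|G\|_{\rm op}<\sigma_s(\widehat\Theta)$.

Thus $\Phi_\eta$ is $C^1$ near $\widehat\Theta$. Differentiating the first-order condition for the projection, with (2.2) applied to the squared distance, gives
$$D\Phi_\eta(\widehat\Theta)=(I+\eta W)^{-1}(I-\eta H)=I-\eta(I+\eta W)^{-1}(H+W).$$
Both $I+\eta W$ and $I-\eta H$ are positive definite, so all eigenvalues are positive. Since $H+W$ is nonsingular, none equals one. The number exceeding one is the number of negative eigenvalues of $H+W$.

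If $H+W\succ0$, then $\widehat\Theta$ is a local minimizer, the convergence is eventually linear, and Theorem 3.3 applies.

Otherwise $\widehat\Theta$ is a hyperbolic fixed point with an unstable direction. By the stable manifold theorem, the iterates eventually lie in a submanifold of lower dimension. The union of these local stable manifolds over all such points is null. By Lemma B.2, preimages of null sets under $\Phi_\eta$ are null. Hence this case arises only from a null set of initial points. □

### B.3 Proof of Theorem 3.5

*Proof.* Let $P$ be the diagonal matrix with ones in the first $s$ positions, and let $Q$ have ones in the next $s^*$ diagonal positions. All other entries are zero.

In each case we find a compact subset of $\mathcal M_s$, close to a segment of positive multiples of $P$, on whose boundary $\bar\ell$ is strictly larger than its minimum over the set. The uniform law of large numbers then gives a local minimizer of $\ell$ inside. This suffices because $\mathcal M_s$ is open in $\mathcal K_s$ and $\Theta^*$ will be a multiple of $Q$, which is orthogonal to $P$.

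**(i)** Put $e_1=P/\sqrt s$, $\Theta^*=e_2=Q/\sqrt{s^*}$ and $\kappa_\pm=(\kappa\pm1)/2$. Let $\Sigma$ act as
$$\begin{pmatrix}\kappa_+&\kappa_-\\ \kappa_-&\kappa_+\end{pmatrix}$$
on $\mathrm{span}\{e_1,e_2\}$, and as $\kappa I$ on its orthogonal complement.

The function $\phi(t)=\bar\ell(te_1)$ is coercive. By (A.1), $\phi'(t)=\alpha t\kappa_+-\beta\kappa_-$, which is negative at zero. So the minimizers of $\phi$ on $[0,\infty)$ form a compact set $J_0\subset(0,\infty)$.

For $t\in J_0$ we have $\alpha t=\beta\kappa_-/\kappa_+>0$ and $\nabla\bar\ell(te_1)=-(\beta\kappa/\kappa_+)e_2$. Thus $te_1$ is critical for $\bar\ell$. For tangent $V\perp e_1$, (A.2) and (2.2), applied to $\bar\ell$, give
$$(H+W)[V,V]\ge\alpha\kappa\Big(1-\frac{\sqrt{s/s^*}}{\kappa_-}\Big)\|V\|^2,$$
and the coefficient is positive.

Let $\Psi$ parametrize $\{\Theta\in\mathcal M_s:\langle\Theta,e_1\rangle=1\}$ near $e_1=\Psi(0)$. For every $t>0$, the function $V\mapsto\bar\ell(t\Psi(V))$ is stationary at zero, because $\nabla\bar\ell(te_1)\in\mathrm{span}\{e_1,e_2\}$. By continuity, there are a compact neighborhood $J\subset(0,\infty)$ of $J_0$ and $r,c>0$ such that
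$$\bar\ell(t\Psi(V))\ge\phi(t)+c\|V\|^2\qquad(t\in J,\ \|V\|\le r).$$
These points form the required compact set.

**(ii)** Take $\Theta^*=Q$. Then $S=\langle X,P\rangle$ and $S^*=\langle X,Q\rangle$ are independent sums of signs. Choose $a<a'<b'<b$, and let $f_0$ be the leaky ReLU with slope $a'$ on the left and $b'$ on the right. Set
$$\bar y=\mathbb Ef_0(S^*)>0,\qquad t=\frac{\bar y\,(b'-a')\,\mathbb E|S|}{(a'^2+b'^2)\,s}.$$
Then $\mathbb E\{[f_0(tS)-\bar y]f_0'(tS)S\}=0$. Choosing $a',b'$ close to the midpoint of $[a,b]$, we can ensure that $\mu:=\bar y-f_0(ts)>0$.

Smooth the kink of $f_0$ in a small interval, keeping $f_0(0)=0$ and keeping the slope in a compact subset of $(a,b)$. This is possible when $b'-a'$ is small. Near each possible value $v$ of $tS$, subtract $K\nu^2\psi((u-v)/\nu)$. Here $\psi$ is smooth, compactly supported, and equal to $x^2/2$ near zero.

For any $K$, a small enough $\nu$ gives a link $f$ satisfying Assumption 3.1. It agrees with $f_0$ at all values of $tS$ and $S^*$, and has the same derivative at the nonzero values of $tS$. Moreover, $f''(tS)\le-K+O(1)$, with the $O(1)$ term independent of $K$.

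By independence and symmetry, $\nabla\bar\ell(tP)$ is a combination of $P$ and $Q$. The coefficient of $P$ vanishes by the choice of $t$. The coefficient of $Q$ is at most $b^2$ in magnitude. So $tP$ is critical and $\|W\|_{\rm op}\le b^2/t$.

For tangent $V$, the pair $(S,\langle X,V\rangle)$ is independent of $S^*$. Therefore
$$H[V,V]=\mathbb E\big\{\big(f'(tS)^2+f''(tS)[f(tS)-\bar y]\big)\langle X,V\rangle^2\big\}\ge(K-O(1))\,\mu\|V\|^2.$$
For large $K$, the point $tP$ is a strict local minimizer of $\bar\ell$, and a small closed ball around it in $\mathcal M_s$ is the required set. □

### B.4 Proof of Theorem 3.6

*Proof.* Take $\rho\ge t_0$ in Lemma A.3 and work on $\mathcal E$. Since $k\log n\le n$, the quantity
$$\delta_1=C\sqrt{s\log d/n}$$
bounds both $\delta$ and $\|\nabla\Xi(\Theta)\|_{(2s)}$ for $\Theta\in\mathcal K_s$ with $\|\Theta\|\le\rho$. In particular, $|\Xi(\Theta)-\Xi(0)|\le\rho\delta_1$ for these $\Theta$.

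Let $\mathcal S^*=\mathrm{supp}\,\Theta^*$, and let $\mathcal N\subset\mathcal K_s$ consist of the vectors supported outside $\mathcal S^*$. On $\mathcal N$ we have $\bar\ell(\Theta)=h(\|\Theta\|)$, where $h(t)=\frac12\mathbb E[f(tZ)-Y]^2$ and $Z$ is independent of $Y$. Condition (3.3) says that $h(t_0)<h(0)$. Also $2h\ge\mathrm{Var}\,Y\ge a^2$.

**Lemma B.3.** Outside a further event of probability at most $1/n$, the following holds. For every set $\mathcal S$ of $s$ indices outside $\mathcal S^*$, and every $\Theta$ supported in $\mathcal S$ with $\|\Theta\|\le\rho$,
$$\max_{l\notin\mathcal S\cup\mathcal S^*}|\nabla_l\ell(\Theta)|\ge\frac{a^2}4\sqrt{\frac{\log d}n}.$$

*Proof.* Fix $(\mathcal S,\Theta)$, and condition on the responses and the design columns in $\mathcal S$. The gradient entries outside $\mathcal S\cup\mathcal S^*$ are then i.i.d. $N(0,\varsigma^2/n)$, where $\varsigma^2\ge2a^2\ell(\Theta)$. On $\mathcal E$, we have $2\ell(\Theta)\ge a^2-a^2/4-2\rho\delta_1\ge a^2/2$.

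For large $d$, the probability that $\varsigma^2\ge a^4/2$ while all these entries are at most $\frac{a^2}2\sqrt{\log d/n}$ in magnitude is bounded by
$$\mathbb P\big(|Z|\le\sqrt{(\log d)/2}\big)^{d-2s}\le\exp(-d^{2/3}/2).$$
Take a union bound over all $\mathcal S$ and over a $1/d$-net of the ball for each. There are at most $e^{Cs\log d}\le e^{C\sqrt d}$ pairs. By Lemma A.3(b), leaving the net changes each entry by at most $\Lambda/d$, which is negligible. □

Let $\widehat\Theta$ be any minimizer of $\ell$ over $\mathcal N$. By Lemma A.3(f), $\|\widehat\Theta\|\le\rho$. Since $h(\|\widehat\Theta\|)\le h(t_0)+2\rho\delta_1$, continuity of $h$ gives $\|\widehat\Theta\|\ge\tau$ for a constant $\tau>0$.

The support $\mathcal S$ of $\widehat\Theta$ has exactly $s$ elements. Otherwise the gradient would vanish outside $\mathcal S^*$, contrary to Lemma B.3. On $\mathcal S$, the gradient vanishes, so (A.1) gives $\nabla_{\mathcal S}\Xi(\widehat\Theta)=-\alpha\widehat\Theta_{\mathcal S}$. Hence $|\alpha|\le\delta_1/\tau$.

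We now show that no entry on $\mathcal S$ is small. Let $x=\widehat\Theta_j$ with $j\in\mathcal S$. Let $l$ attain the maximum in Lemma B.3, and call this maximum $g$. Form $\Theta'$ by setting entry $j$ to zero and entry $l$ to $-|x|\,\mathrm{sign}\,\nabla_l\ell(\widehat\Theta)$.

Then $\Theta'\in\mathcal N$ has the same norm as $\widehat\Theta$, and so the same population loss. Also $\nabla_l\Xi(\widehat\Theta)=\nabla_l\ell(\widehat\Theta)$. Taylor's formula and Lemma A.3(c) give
$$0\le\ell(\Theta')-\ell(\widehat\Theta)=\Xi(\Theta')-\Xi(\widehat\Theta)\le-g|x|+(|\alpha|+\delta_1)x^2.$$
It follows that $|x|\ge cg/\delta_1\ge c/\sqrt s$.

On the other hand, (A.1) and the sample size condition imply
$$\|\nabla\ell(\widehat\Theta)\|_\infty\le b^2/\sqrt{s^*}+\delta_1\le C/\sqrt{s^*}.$$
So we can choose $\eta_1=c\sqrt{s^*/s}\le1/\Lambda$ such that every minimizer lies in the relatively open set
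$$\mathcal O=\Big\{\Theta\in\mathcal N:\ \|\Theta\|_0=s,\ \ \|\Theta\|<2\rho,\ \ 2\eta_1\|\nabla\ell(\Theta)\|_\infty<\min_{j\in\mathrm{supp}\,\Theta}|\Theta_j|\Big\}.$$

By compactness of the sublevel sets, $\mathcal U=\{\Theta\in\mathcal N:\ell(\Theta)<\min_{\mathcal N}\ell+\nu\}$ lies in $\mathcal O$ for small $\nu>0$. Its points have exactly $s$ nonzero entries, so $\mathcal U$ is open in $\mathcal K_s$. For $\eta\le\eta_1$, a step from $\mathcal O$ preserves the support, and by (A.3) it does not increase the loss. Hence $\Phi_\eta(\mathcal U)\subset\mathcal U$. □

### B.5 Proof of Corollary 3.7

*Proof.* Fix a link $f_0$ of the form (3.1) with slopes in $[1,2]$ that satisfies (3.3). Let $c_1$ and $\rho$ be the constants from Theorem 3.6 and its proof for $f_0$.

Choose a smooth odd function $\psi$ with $0\le\psi'\le1$, with $\psi=0$ on $[-1,1]$, and with $\psi'=1$ outside $[-2,2]$. Set
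$$f(u)=f_0(u)+(R-2)M\psi(u/M),\qquad M=2\rho n\sqrt d.$$
This link satisfies Assumption 3.1 with $(a,b,L)=(1,R,CR)$.

By Markov's inequality, $\sum_i\|X_i\|^2\le n^2d$ with probability at least $1-1/n$. On this event, $f$ and $f_0$ produce the same responses, and the same gradient on the ball of radius $2\rho$. So for $\eta\le c_1\sqrt{s^*/s}$ the set $\mathcal U$ of Theorem 3.6 remains invariant. Its points are at distance at least one from $\Theta^*$.

Outside $[-2M,2M]$ we have $f'\ge R/2$. By Lemma A.3(a), every $\Theta\in\mathcal K_s$ of sufficiently large norm satisfies $\langle\nabla\ell(\Theta),\Theta\rangle\ge R^2\|\Theta\|^2/10$. For such $\Theta$ and $\eta\ge30/R^2$,
$$\|\Phi_\eta(\Theta)\|\ge\frac{|\langle\Theta-\eta\nabla\ell(\Theta),\Theta\rangle|}{\|\Theta\|}\ge2\|\Theta\|,$$
so the iterates diverge. The two ranges of step sizes cover $(0,\infty)$ when $s\le(c_1/30)^2R^4s^*$. □
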